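# Feasible Analytic Centers for Pseudomonotone Plus Variational Inequalities: Finitely versus Infinitely Many Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic center cutting plane method of Fang, Wu and Sun solves a semi-infinite variational inequality by mixing feasibility cuts with optimality cuts. We ask whether the primal gap, which the method evaluates at every feasible center, tends to zero when the centers are exact and the tolerance is zero. The feasible set is assumed to be compact, contained in the initial polytope, and to have a Slater point. If it is defined by finitely many linear inequalities, the answer is yes for every continuous pseudomonotone plus mapping. For countably many linear inequalities the answer is no. We construct a problem in $R^3$, with a Lipschitz co-coercive mapping and a unique solution, on which infinitely many feasible centers have gap greater than $1/5$.

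**AMS subject classification:** 90C33, 90C34

**Key words:** Analytic centers, Feasibility cuts, Semi-infinite constraints, Variational inequalities

## 1. Introduction

Consider a bounded set
$$X=\{x\in R^n \mid h(x,t)\le 0 \text{ for all } t\in T\},$$
where $T$ is compact, $h$ is continuous, and each $h(\cdot,t)$ is convex. Given a continuous mapping $F:X\to R^n$, the problem $SIVI(X,F)$ asks for a point of $X$ at which the primal gap
$$g(x)=\max_{y\in X}F(x)^T(x-y)$$
vanishes. We denote the solution set by $S$.

Fang, Wu and Sun [4] solve this problem by cutting a polytope through its analytic center. An infeasible center is cut with a subgradient of a most violated constraint. At a feasible center the gap is tested, and the cut is made with $F$. For a Lipschitz pseudomonotone plus mapping, their Theorem 15 shows that an infinite run has a subsequence converging to a solution.

The convergence theorems that we know for related methods also concern a subsequence or the best point found. See Goffin, Marcotte and Zhu [6] for polyhedra, Zeng [8] for convex bodies, and Kiwiel [7] for convex minimization. Complexity results, from Goffin, Luo and Ye [5] to the polynomial ellipsoid algorithm of Anagnostides et al. [1], bound the work needed to find one acceptable point. They do not describe the later iterates.

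We ask whether the gaps tested by the algorithm of [4] tend to zero, or whether feasibility cuts can repeatedly carry the centers away from $S$. We work with exact centers, zero tolerance, a Slater point, and an initial polytope containing $X$. The answer separates finite from semi-infinite problems.

- If $T$ is finite, the constraints are affine, and $F$ is continuous and pseudomonotone plus, then the feasible centers approach $S$ (Theorem 8).
- If $T$ is countable, this can fail in $R^3$, even for affine constraints, a Lipschitz co-coercive $F$, and a unique solution (Theorem 12).

Thus the subsequence in [4, Theorem 15] cannot be replaced by the whole sequence, or by the sequence of feasible centers.

The positive result rests on a bound for the combined influence of cuts with finitely many normals. The example confines the centers to thin slabs, in which almost parallel cuts imitate arbitrary planar cuts. Two earlier constructions are related in spirit. Deza et al. [3] bend a central path by accumulating redundant inequalities, and Bolte and Pauwels [2] obtain nonconvergent descent sequences from nested convex sets. Here every inequality must be generated by the algorithm from one fixed function $h$.

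Section 2 states the algorithm and the basic estimates. Section 3 treats finitely many linear constraints. Sections 4 and 5 construct the example, and Section 6 discusses the scope of the results.

## 2. Preliminaries

As in [4], the following assumption is in force.

**INTERIOR ASSUMPTION:** Some $\hat x$ satisfies $h(\hat x,t)<0$ for every $t\in T$.

Then $X$ is a compact convex set with interior points, $S$ is nonempty and compact, and $g$ is continuous.

**DEFINITION 1** The mapping $F$ is *pseudomonotone plus* if, for $x,y\in X$, the inequality $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$, with equality in the latter only if $F(x)=F(y)$. It is *co-coercive* with modulus $\alpha>0$ if $(F(x)-F(y))^T(x-y)\ge\alpha\|F(x)-F(y)\|^2$ for all $x,y\in X$.

A co-coercive mapping is pseudomonotone plus, and is also pseudo-co-coercive in the sense of [4].

**Algorithm (that of [4], with exact centers and zero tolerance)**

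**step 0.** Take a bounded polytope $\Omega^0\supset X$, given by a list of inequalities with logarithmic barrier $\Phi_0$. Set $k=0$.

**step 1.** Let $x^k$ minimize $\Phi_k$ on the interior of $\Omega^k$.

**step 2.** (feasibility cut) If $x^k\notin X$, choose $t^k$ maximizing $h(x^k,\cdot)$, and let $a_k$ be a normalized subgradient of $h(\cdot,t^k)$ at $x^k$.

**step 3.** (optimality cut) If $x^k\in X$, stop when $g(x^k)=0$. Otherwise set $a_k=F(x^k)/\|F(x^k)\|$.

**step 4.** Put $s_k(x)=a_k^T(x^k-x)$, $\Omega^{k+1}=\Omega^k\cap\{s_k\ge0\}$ and $\Phi_{k+1}=\Phi_k-\ln s_k$. Increase $k$ and return to step 1.

Write $J=\{k\mid x^k\in X\}$. For $k\notin J$, the subgradient inequality shows that $s_k>0$ on $X$. The next fact comes from the proof of [4, Lemma 14].

**LEMMA 2** *If $F$ is pseudomonotone plus, $y\in S$ and $x\in X\setminus S$, then $F(x)^T(x-y)>0$.*

**Proof.** The quantity is nonnegative. If it vanished, then $F(x)=F(y)$, and $F(x)^T(z-x)=F(y)^T(z-y)\ge0$ for all $z\in X$. Hence $x\in S$. □

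In this section and the next we rescale so that $\Omega^0$ has diameter at most one. Let $\|z\|_G=(z^TGz)^{1/2}$ and
$$G_k=I+\sum_{j<k}a_ja_j^T,\qquad r_k=\|a_k\|_{G_k^{-1}}.$$
The Dikin ellipsoids of $\Phi_0$ lie in $\Omega^0$, and $s_j\le1$ on $\Omega^0$. Therefore $\nabla^2\Phi_k\succeq G_k$, and
$$\Phi_k(z)\ge\Phi_k(x^k)+\tfrac12\|z-x^k\|_{G_k}^2\qquad(z\in\operatorname{int}\Omega^k).\tag{1}$$

We use the potential argument of [5] in the following form.

**LEMMA 3** *Suppose that steps 1 and 4 are repeated forever with arbitrary unit normals.*

(i) *For a finite index set $K$, a number $\lambda\ge1$, and $M_j=\sum_{l\in K,\,l<j}a_la_l^T$,*
$$\sum_{j\in K}\|a_j\|^2_{(\lambda I+M_j)^{-1}}\le2n\ln(1+|K|/\lambda).$$

(ii) *We have $r_k\to0$, and $\|a\|_{G_k^{-1}}\to0$ for every cluster point $a$ of the normals.*

(iii) *The set $\bigcap_k\Omega^k$ has empty interior.*

**Proof.** For (i), combine $\det(M+aa^T)=(1+\|a\|_{M^{-1}}^2)\det M$ with $\xi\le2\ln(1+\xi)$ on $[0,1]$. The eigenvalues of the final matrix are at most $\lambda+|K|$.

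By (i), only finitely many $r_k$ exceed a given positive number. Also $\|a\|_{G_k^{-1}}\le\|a-a_j\|+r_j$ for $j\le k$. This proves (ii).

With $\rho=\|x^{k+1}-x^k\|_{G_k}$, inequality (1) gives
$$\Phi_{k+1}(x^{k+1})-\Phi_k(x^k)\ge\rho^2/2-\ln(r_k\rho)\ge-\ln r_k.$$
Thus $\Phi_k(x^k)/k\to\infty$. An interior point $z$ of the intersection would give $\Phi_k(x^k)\le\Phi_k(z)=O(k)$, which proves (iii). □

Part (iii) is unaffected by scaling, so it holds for every bounded initial polytope.

**PROPOSITION 4** *If $F$ is continuous and pseudomonotone plus and the algorithm does not stop, then a subsequence of the feasible centers converges to a solution.*

**Proof.** No feasible center lies in $S$. If the assertion fails, the closure of the set of feasible centers misses $S$. Fix $y\in S$. By Lemma 2 and compactness, there is $c>0$ with $s_j(y)\ge c$ for all $j\in J$. Every point of $X$ within distance $c$ of $y$ then survives all cuts, contrary to Lemma 3(iii). □

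## 3. Finitely many linear constraints

Assume in this section that $T$ has $m$ elements and each $h(\cdot,t)$ is affine. The feasibility cuts then have at most $m$ different normals. We consider a run that does not stop.

For $i\le l$ and $z\in\operatorname{int}\Omega^i$, convexity of $\Phi_i$ and the equation $\nabla\Phi_l(x^l)=0$ give
$$\sum_{j=i}^{l-1}\left(\frac{s_j(z)}{s_j(x^l)}-1\right)\le\Phi_i(z)-\Phi_i(x^l).\tag{2}$$

To an interval $[i,k]$ of iterations we attach three numbers. The first two are
$$N=|J\cap[i,k)|,\qquad E=\max_{i\le l\le k}\Phi_i(x^l)-\Phi_i(x^i).$$
For the third, fix $l\in[i,k]$ and a normal $b$. Let $j_1<\dots<j_p$ index the feasibility cuts in $[i,l)$ with normal $b$, and set $\alpha_q=s_{j_q}(x^l)$. These numbers decrease, since
$$\alpha_{q'}-\alpha_q=s_{j_{q'}}(x^{j_q})>0\qquad(q'<q).$$
Define, with empty sums equal to zero,
$$w_b(l)=\sum_{q=1}^p\frac{\alpha_p}{\alpha_q},\qquad W=\max_{i\le l\le k}\sum_bw_b(l).$$
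If $z\in\Omega^l$, then $\alpha_q-s_{j_q}(z)=\alpha_p-s_{j_p}(z)\le\alpha_p$. Hence
$$\sum_{q=1}^p\left(\frac{s_{j_q}(z)}{s_{j_q}(x^l)}-1\right)\ge-w_b(l).\tag{3}$$

Thus $W$ bounds the influence of the feasibility cuts in (2). The key fact is that it is small however many such cuts there are.

**LEMMA 5** *For every $\delta>0$ there is a constant $C(\delta,m)$ such that, on every interval,*
$$W\le\delta(E+N)+C(\delta,m).$$

**Proof.** Assume $W\ge4m$, and choose $l,b$ with $w_b(l)\ge W/m$. Group the $\alpha_q$ into the intervals $[2^e\alpha_p,2^{e+1}\alpha_p)$, $e\ge0$. If the largest group has $P$ members, then $w_b(l)\le2P$. Hence $P\ge W/(2m)$.

Apply (2) at time $j_q$ with $z=x^l$. Each optimality cut contributes at least $-1$, and (3) bounds the contribution of the normals other than $b$. This gives
$$\sum_{q'<q}\frac{\alpha_q}{\alpha_{q'}-\alpha_q}\le E+N+W.\tag{4}$$

Let the largest group lie in $[U,2U)$. For $1\le d\le P/2$, the $P-d$ differences $\alpha_{q-d}-\alpha_q$ within the group have sum at most $dU$. By the Cauchy–Schwarz inequality, their reciprocals have sum at least $P^2/(4dU)$. Adding (4) over the group, we obtain
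$$P(E+N+W)\ge\frac{P^2}{4}\sum_{d\le P/2}\frac1d\ge\frac{P^2}{4}\ln\frac P2.$$
Consequently
$$W\ln\frac W{4m}\le8m(E+N+W).$$
If $W\ge4m\exp(8m(1+1/\delta))$, this implies $W\le\delta(E+N)$. That threshold serves as $C(\delta,m)$. □

**LEMMA 6** *There is a constant $C(m)$ such that $\|x^k-x^i\|_{G_i}\le C(m)$ whenever $i<k$ are consecutive elements of $J$.*

**Proof.** Here $N=1$, and $x^i\in\Omega^l$ for $i\le l\le k$. Taking $z=x^i$ in (2) and (3) gives $E\le1+W$. Lemma 5 with $\delta=1/2$ bounds $E$, and (1) applies. □

Next we show that every late stretch of feasible centers contains one whose cut is almost parallel to the entire stretch. Convergence of compact sets always refers to the Hausdorff distance.

**LEMMA 7** *Let $i_\nu<k_\nu$, $i_\nu\in J$ and $i_\nu\to\infty$. Suppose that the sets $\{x^j\mid j\in J\cap[i_\nu,k_\nu)\}$ converge to a compact set $Z$. Then some $x\in Z$ satisfies $F(x)^T(x-y)=0$ for all $y\in Z$.*

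**Proof.** Each point of $Z$ is a cluster point of the centers, so it lies in every $\Omega^k$. By continuity, $F(x)^T(x-y)\ge0$ for $x,y\in Z$.

Suppose that the assertion fails, and let $\bar z$ be a relative interior point of the convex hull of $Z$. Then $F(x)^T(x-\bar z)>0$ on $Z$. Choose $c\in(0,1)$ such that
$$F(x)^T(x-\bar z)/\|F(x)\|\ge3c\qquad(x\in Z).$$
Take $\nu$ large and omit it from the notation. Approximate $\bar z$ by a convex combination of the feasible centers indexed by $[i,k)$, and move the result a fraction $c$ of the way to $x^i$. We obtain a convex combination $z\in X$, with weight at least $c$ on $x^i$, such that
$$s_j(z)\ge c\qquad(j\in J\cap[i,k)).$$
In particular, $z\in\operatorname{int}\Omega^k$.

Convexity gives $\Phi_i(z)-\Phi_i(x^i)\le(1-c)E$. Together with (2) and (3), this yields $cE\le N+W$. By Lemma 5, $E\le C_1N$ with $C_1$ independent of $\nu$. Moreover, (1) gives
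$$c\le s_i(z)\le r_i\sqrt{2E}.$$
Since $r_i\to0$, we have $N\to\infty$. Lemma 5 now shows that $W=o(N)$.

For $i\le l\le k$, remove the recent feasibility cuts from the barrier by putting
$$\Psi_l=\Phi_i-\sum_{j\in J\cap[i,l)}\ln s_j,\qquad V_l=\Psi_l(x^l),\qquad M_l=\sum_{j\in J\cap[i,l)}a_ja_j^T.$$
The functions $\Psi_l$ increase with $l$, and $\nabla^2\Psi_l\succeq M_l$. From $\nabla\Phi_l(x^l)=0$ and (3),
$$\Psi_l(y)\ge V_l-W+\tfrac12\|y-x^l\|_{M_l}^2\qquad(y\in\operatorname{int}\Omega^l).\tag{5}$$
Taking $y=z$, we find
$$V_l-V_i\le(C_1-\ln c)N+W.\tag{6}$$

Fix a positive integer $Q$. Divide the first $QL$ optimality cuts of the interval into $Q$ consecutive blocks of $L=\lfloor N/Q\rfloor$ cuts. For one block, let $l$ be its first index, and let $l'$ be the first element of $J\cup\{k\}$ after the block. Put $\Delta=V_{l'}-V_l+2W$.

For $j$ in the block, (5) gives
$$V_j\ge V_l-W,\qquad V_{l'}\ge V_j-W+\tfrac12\|x^{l'}-x^j\|_{M_j}^2.$$
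Thus $\|x^{l'}-x^j\|_{M_j}^2\le2\Delta$, and so
$$s_j(x^{l'})\le\beta_j\sqrt{1+2\Delta/L},\qquad\text{where }\ \beta_j=\sqrt L\,\|a_j\|_{(LI+M_j)^{-1}}.$$
Using (5) once more and summing over the block,
$$\Delta\ge-\sum_j\ln s_j(x^{l'})\ge-\sum_j\ln\beta_j-\Delta.$$

By Lemma 3(i), the mean of $\beta_j^2$ over all blocks is at most $2n\ln(1+Q)/Q$. Add the last inequality over the blocks, and use (6) and the concavity of the logarithm:
$$\frac{QL}{4}\ln\frac{Q}{2n\ln(1+Q)}\le(C_1-\ln c)N+(2Q+1)W.$$
Dividing by $N$ and letting $\nu\to\infty$ gives
$$\ln\frac{Q}{2n\ln(1+Q)}\le4(C_1-\ln c).$$
This is false for large $Q$. □

**THEOREM 8** *Let $T$ be finite, let each $h(\cdot,t)$ be affine, and let $F$ be continuous and pseudomonotone plus. Under the interior assumption, either the algorithm stops at a solution, or $J$ is infinite and*
$$\operatorname{dist}(x^k,S)\to0,\qquad g(x^k)\to0\qquad(k\to\infty,\ k\in J).$$

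**Proof.** Suppose that the algorithm does not stop. By Proposition 4, $J$ is infinite. It suffices to prove the first limit.

Assume that $\operatorname{dist}(x^{k_\nu},S)>\delta>0$ for a sequence $k_\nu\to\infty$ in $J$. For each positive integer $p$, let $i_\nu(p)$ be the last index in $J$ before $k_\nu$ whose center is within $\delta/p$ of $S$. By Proposition 4, this index exists for large $\nu$ and tends to infinity.

After passing to a diagonal subsequence, the sets
$$\{x^j\mid j\in J,\ i_\nu(p)<j\le k_\nu\}$$
converge to compact sets $Z_p$, and the points $x^{i_\nu(p)}$ converge to points $y_p$. Each $Z_p$ misses $S$, while $\operatorname{dist}(y_p,S)\le\delta/p$.

The sets $Z_p$ increase with $p$, so their affine hulls coincide for all $p\ge p_0$, say. Lemma 7 provides $x\in Z_{p_0}$ such that all these sets lie in
$$H=\{y\mid F(x)^T(x-y)=0\}.$$
Since $x\notin S$, we have $F(x)\ne0$, and $a=F(x)/\|F(x)\|$ is a cluster point of the normals.

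By Lemmas 6 and 3(ii), $a^T(x^k-x^i)\to0$ along consecutive elements $i<k$ of $J$. Hence $y_p\in H$ for all $p\ge p_0$. A cluster point of the $y_p$ belongs to $S\cap H$, which contradicts Lemma 2. □

## 4. Steering analytic centers in the plane

Write points of the plane as $q=(u,v)$, and let $u(q)$ denote the first coordinate. A *planar system* is a finite list of nonconstant affine functions $\sigma$ that includes $u,1-u,v,1-v$ and whose members are simultaneously positive somewhere. It has a polygon, on which all $\sigma\ge0$, a barrier $\Phi=-\sum\ln\sigma$, and a center $c$.

The polygon and the center depend continuously on the coefficients, and are unchanged when a function is multiplied by a positive number. A *cut* with normal $a$ appends the function $a^T(c-q)$. It *keeps* the points at which this function is strictly positive.

The center $c'$ after a cut satisfies $\nabla\Phi(c')=-a/a^T(c-c')$. Since $\nabla\Phi(c)=0$, it follows that
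$$\sum_\sigma\frac{(\sigma(c')-\sigma(c))^2}{\sigma(c)\sigma(c')}=1.\tag{7}$$
We use two consequences.

First, $\sigma(c')>\sigma(c)/3$ for every old function $\sigma$.

Second, only finitely many unit normals put $c'$ on a prescribed line. Indeed, $c'$ determines the unit normal. On a line through the interior of the polygon, the left side of (7) is a rational function of $c'$ that is unbounded near the boundary. It therefore equals one only finitely often.

**LEMMA 9** *Suppose that a line misses the center and meets the polygon in a segment $[A,B]$ with $u(A)\ne u(B)$. There is an infinite sequence of cuts, each keeping $[A,B]$, such that no center lies on the line, the polygons converge to $[A,B]$, and the centers converge to $B$.*

**Proof.** Make an affine change of coordinates preserving the strip $0\le u\le1$, so that the line is $v=0$ and $u(A)<u(B)$. At a center $(u_c,v_c)$, append
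$$\sigma(u,v)=u+\tau-\kappa v,\qquad\kappa=(u_c+\tau)/v_c,\tag{8}$$
where $\tau\in[1,2]$ is chosen so that the next center is off the line. This function lies between $1$ and $3$ on $[A,B]$.

The intersection of the polygons is convex, contains $[A,B]$, and has no interior by Lemma 3(iii). It therefore equals $[A,B]$.

At the $k$th center $c_k$, the equation $\partial_u\Phi=0$ reads
$$\sum_{\sigma\text{ new}}\frac1{\sigma(c_k)}=-\sum_{\sigma\text{ old}}\frac{\partial_u\sigma}{\sigma(c_k)}.$$
Each fixed term on the left has lower limit at least $1/3$, so the left side tends to infinity. Every cluster point of the centers is thus a point of $[A,B]$ at which an old function with $\partial_u\sigma<0$ vanishes. That point must be $B$. □

Call a system *ready* if its center $A$ has $u(A)<3/5$, and its polygon contains a point $B_0$ with $u(B_0)>4/5$ at which the only vanishing function is a positive multiple of $u(B_0)-u$.

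A *round* is a finite sequence of cuts in two parts. The *outward leg* moves the center from $A$ to a point $B$, and the *return leg* moves it from $B$ to a point $A'$. We require the following of the $p$th round.

(R1) We have $u(A)<u(A')<3/5$ and $u(B)>4/5$. The cut at $B$ has normal $(1,0)$.

(R2) All cuts after the one at $A$ keep $A$. All cuts after the one at $B$ keep $B$.

(R3) Every point of the last polygon is interior to the initial polygon and has distance less than $1/p$ from $[A,B]$.

For fixed normals, these conditions survive small perturbations of the system. By (R1) and (R2), the system at the end of a round is ready.

**LEMMA 10** *For every ready system and every $p$, there is a round satisfying* (R1)–(R3).

**Proof.** Make the first cut along the line $AB_0$. Change the second coordinate so that this cut appends the function $v$. The line $v=0$ now meets the polygon in an edge containing $A$, with right endpoint $B_0$. Use Lemma 9 to steer toward $B_0$, and stop at a late center $B$ with $u(B)>4/5$. Then cut with normal $(1,0)$. The line $AB$ meets the resulting polygon exactly in $[A,B]$.

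We claim that the resulting center is off this line, provided we stopped late enough. Let $\Phi$ be the barrier before the last cut. Both $B$ and the new center satisfy $\partial_v\Phi=0$. Put $q_\lambda=A+\lambda(B-A)$. For $0<\lambda\le1$,
$$\frac d{d\lambda}\bigl[\lambda\,\partial_v\Phi(q_\lambda)\bigr]=-\sum_\sigma\frac{\partial_v\sigma\cdot\sigma(A)}{\sigma(q_\lambda)^2}.$$
The function $v$ contributes zero. The original functions with $\partial_v\sigma\ne0$ are positive on $[A,B_0]$, so their contributions stay bounded as $B\to B_0$. Each steering function (8) has $\kappa>0$ and contributes at least $\kappa/9$. Since $v_c\to0$, these values of $\kappa$ tend to infinity.

For a late stop, $\lambda\,\partial_v\Phi(q_\lambda)$ is therefore strictly increasing and vanishes only at $\lambda=1$. This proves the claim.

We can now apply Lemma 9 to $[A,B]$. Steer toward $B$ until the polygon is within a small distance $\delta$ of this segment and the center has $u>3/5$. Then steer toward $A$, and let $A'$ be the first center with $u<3/5$.

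The predecessor of $A'$ has $u\ge3/5$, so its $v$-coordinate is bounded away from zero as $\delta\to0$. By the first consequence of (7), the same holds for $A'$. Points of the polygon with $u\le u(A)$ have $v=O(\delta)$. Hence $u(A')>u(A)$ for small $\delta$.

Condition (R2) holds by construction. Condition (R3) holds for small $\delta$, because $[A,B]$ is interior to the initial polygon. □

## 5. Infinitely many linear constraints

We now reproduce successive rounds in $R^3$. Write $x=(q,y)$, call $y$ the *height*, and take $\Omega^0=[0,1]^3$. We construct the run and the constraints together. Each center is either *accepted* or *rejected*, according to whether it is to be feasible. Normals in $R^3$ need not have unit length.

Call an affine function *horizontal* if it depends only on $y$. At any stage, the horizontal inequalities of the polytope confine $y$ to an interval $[\eta',\eta]$. The other inequalities, restricted to height $y$, form a list $\Pi(y)$. When this is a planar system, let $c(y)$ be its center. The center of the polytope has the form $(c(y),y)$, and horizontal cuts do not change $\Pi$.

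A *state* consists of a finite run, a finite family $\mathcal H$ of affine functions, and a *plan*. The members of $\mathcal H$ will be constraints, and the horizontal ones decrease with $y$. The plan is a finite list of planar unit normals. Applied to $\Pi(\eta)$, it carries out the remaining one or two legs of the current round, possibly followed by further rounds, all satisfying (R1)–(R3). Once a round has begun, its point $A$ and its initial polygon are held fixed in these conditions.

We require four properties of a state.

(I1) Every member of $\mathcal H$ is negative at every accepted center. At a rejected center $(q,y)$, the maximum over $\mathcal H$ exceeds $\max\{0,\eta-y\}$, and the gradient of every maximizing function is a positive multiple of the normal used there.

(I2) Every member of $\mathcal H$ is negative at $(q,\eta)$ whenever $q$ is a center of the plan, including the initial one, or a point of its last polygon.

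(I3) For $\eta'\le y\le\eta$, the list $\Pi(y)$ is a planar system, and every nonhorizontal member of $\mathcal H$ is negative at $(c(y),y)$.

(I4) Let $A,A'$ belong to the current round. Then $(A,\eta)$ is an accepted center, and all other accepted centers are higher. Each accepted center either has $u>4/5$ and normal $(1,0,1)$, or has $u<u(A')$ and normal $(0,0,1)$.

To start, accept $(\frac12,\frac12,\frac12)$ and cut with normal $(0,0,1)$. The square is ready, with $B_0=(1,\frac12)$. The empty family and one round from Lemma 10 then give a state.

**LEMMA 11** *Every state can be extended to a state in which the next leg has been carried out. The new members of $\mathcal H$ can be chosen with coefficients arbitrarily close to those of $\eta-y$, and smaller than the old maximum at each previously rejected center.*

*For the return leg of round $p$, two more conditions can be met. The new point $A$ lies to the right of all centers cut with normal $(0,0,1)$ before this leg. The planar projection of the new polytope is within $1/p$ of the segment $[A,B]$ of round $p$.*

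**Proof.** Append a round to the plan, using Lemma 10. This preserves (I2), because the added centers and polygons lie in the former last polygon. By (R3), every cut of the next leg keeps the new last polygon.

Let that leg have normals $a_0,\dots,a_{N-1}$ and centers $c_0=c(\eta),\dots,c_N$. By (I3) and the implicit function theorem, $c(\cdot)$ has a Lipschitz constant $\Lambda$ on $[\eta',\eta]$. Choose $\omega\in(0,1)$ so small that, at each rejected center, the maximum over $\mathcal H$ exceeds $(1+2\omega)\max\{0,\eta-y\}$.

*The new cuts.* We proceed in three stages.

1. Reject $M$ centers, cutting with normal $(0,0,-1)$. Let the last have height $\eta-\theta$. By (I3) and Lemma 3(iii), $\theta\to0$ as $M\to\infty$. All limits below refer to $M\to\infty$.

2. Put $\gamma_i=\theta^{(i+1)/(N+1)}$ for $0\le i\le N$. For $i=0,\dots,N-1$, reject the current center $x_i=(q_i,y_i)$ and cut with normal $(\gamma_ia_i,-1)$. There is one exception: in a return leg, accept $x_0$ and use $(1,0,1)$.

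3. In a return leg only, go on accepting centers and cutting with normal $(0,0,1)$, until a center lower than $x_0$ has been cut. Let $\tilde\eta$ be its height. In an outward leg put $\tilde\eta=\eta$.

After stage 1, all heights lie in $[\eta-\theta,\eta]$. The slack of a cut at a rejected $x_i$, divided by $\gamma_i$, is
$$a_i^T(q_i-q)+O(\theta/\gamma_i).$$
The exceptional slack is $u(q_0)-u+O(\theta)$. By induction on $i$, we have $q_i\to c_i$, and the sections $\Pi(y)$, suitably scaled, converge to the planned systems uniformly over the slab.

In particular, these sections are planar systems for large $M$. Stage 3 then terminates, since otherwise an open set below $x_0$ would survive all cuts. The planar parts of its centers converge uniformly to $c_N$.

*The new constraints.* Let $d=\tilde\eta-y$, and let $\Theta\in(0,\theta]$ be the value of $d$ at the last center of stage 1. Put $d_0=d(x_0)$ in an outward leg and $d_0=0$ in a return leg. Thus $0\le d_0<\Theta$. Add to $\mathcal H$ the functions
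$$h_*=d+\omega(2d-d_0-\Theta/2),$$
$$h_i=d+\gamma_ia_i^T(q-q_i)+\sqrt{\gamma_i\gamma_{i+1}}\qquad(1\le i<N).$$
In an outward leg, where $d_0>0$, also add
$$h_0=(1+\omega)\bigl(d+\gamma_0a_0^T(q-q_0)\bigr)-\omega d_0/2.$$
Each $h_i$ has its gradient in the direction of the normal used at $x_i$. Uniformly over the slab,
$$h_i/\gamma_i\longrightarrow a_i^T(q-c_i),\tag{9}$$
with an additional factor $1+\omega$ on the right when $i=0$. We verify the required properties for large $M$.

*Old rejected centers.* Each new function converges to $(1+\kappa\omega)(\eta-y)$ for some $\kappa\in\{0,1,2\}$. It is therefore below the old maximum at these centers. Since $\tilde\eta\le\eta$, property (I1) persists there. Taking $\omega$ small also gives the assertion about coefficients.

*Centers of stage 1.* These lie on the original curve $(c(y),y)$ and have $d\ge\Theta$. Hence $h_*\ge(1+\omega/2)d$. It suffices to show that every nonhorizontal function is smaller than $h_*$. The old ones are negative by (I3). Since $x_0$ lies on the same curve,
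$$h_*-h_0\ge(\omega/2-2\gamma_0\Lambda)(d-d_0)>0$$
when $h_0$ is present.

For $i\ge1$, the planned cut $i$ keeps $c_0$ by (R2). Thus there is $\delta>0$, independent of $M$, such that $h_i<d$ at the centers with $\eta-y\le\delta$. At the remaining centers, $h_*-d\ge\omega\delta/4$, while $h_i-d\to0$ uniformly.

*Rejected centers of stage 2.* The old functions are negative by (I2). At $x_i$ with $i\ge1$,
$$h_i=\sqrt{\gamma_i\gamma_{i+1}}+O(\theta).$$
The functions $d$, $h_*$ and $h_l$ with $l>i$ are $O(\gamma_{i+1})$ there, which is of smaller order. The functions $h_l$ with $l<i$ are negative by (9). So $h_i$ is the unique maximizer and exceeds $\max\{0,d\}$.

At $x_0$ in an outward leg,
$$h_0=(1+\omega/2)d_0>d_0,\qquad h_*-h_0=\omega(d_0-\Theta)/2<0.$$
The other $h_i$ are negative there by (9) and (R2).

*Accepted centers.* At the old accepted centers higher than $\eta$, the new functions have negative limits.

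At $(A,\eta)$ and at the newly accepted centers we have $d\le0$, and hence $h_*<0$. Their planar parts tend to $A$, $c_0$ or $c_N$. Every planned cut $i\ge1$ keeps these points, so $h_i<0$ by (9). The old functions are negative at the newly accepted centers by (I2).

It remains to check $h_0$ at $(A,\eta)$ in an outward leg. There $A=c(\eta)$, and
$$h_0(A,\eta)\le(2\gamma_0\Lambda-\omega/2)d_0<0.$$
This completes the proof of (I1).

*The remaining properties.* The new plan consists of the unused normals, applied to the new system $\Pi(\tilde\eta)$. Its centers and polygons converge to the planned ones, so (R1)–(R3) persist.

The old functions satisfy the new (I2) and (I3) by the old (I2) and continuity. The functions $h_i$ satisfy them by (9), because cut $i$ keeps all later planned centers and the last polygon. Also $h_*<0$ at height $\tilde\eta$.

Stage 3 gives the statement about heights in (I4). The rest of (I4), and the two assertions about a return leg, follow from (R1), (R3), the old (I4), and the convergence of the centers and sections. □

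**THEOREM 12** *There is a problem $SIVI(X,F)$ with $X\subset[0,1]^3$ that has the following properties.*

(i) *The set $T$ is countable and compact, $h$ is continuous and affine in $x$, and the interior assumption holds.*

(ii) *The mapping $F$ vanishes nowhere, is Lipschitz with modulus $5$, and is co-coercive with modulus $1/5$.*

(iii) *The solution is unique.*

(iv) *Started from the unit cube, the algorithm does not stop, and $g(x^k)>1/5$ for infinitely many $k\in J$. This holds for every choice of maximizers in step 2.*

**Proof.** Apply Lemma 11 repeatedly. The upper heights $\eta$ decrease strictly from round to round, to a limit $y^*<1/2$. We can arrange that the functions added to $\mathcal H$ converge coefficientwise to $y^*-y$.

List the six inequalities of the cube, followed by all these functions, as $h(\cdot,1/i)$ for $i=1,2,\dots$. Put $h(x,0)=y^*-y$ and $T=\{0,1,\frac12,\frac13,\dots\}$, which may be placed on an axis of $R^3$. Then $h$ is continuous. All constraints are negative at every accepted center, so (i) holds.

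At a rejected center, (I1) and Lemma 11 show that the maximum over $T$ is positive and is attained only by functions giving the prescribed cut. The limiting constraint is not a maximizer, because $y^*-y\le\eta-y$.

Let $A_p,B_p$ be the points of round $p$. By Lemma 11, $u(A_p)$ increases to a limit $u^*\le3/5$, and every center cut with normal $(0,0,1)$ has $u\le u^*$. Let $\psi$ equal $0$ on $(-\infty,u^*]$, equal $1$ on $[4/5,\infty)$, and be affine in between. Define
$$F(u,v,y)=(\psi(u),0,1).$$
Since $\psi$ is nondecreasing with slope at most $5$, property (ii) holds. By (I4), $F$ gives the prescribed normal at every accepted center.

Pass to a subsequence along which $A_p\to A^*$ and $B_p\to B^*$. Then $u(A^*)=u^*$ and $u(B^*)\ge4/5$. The point $x^*=(A^*,y^*)$ is a limit of accepted centers, so it belongs to $X$. It is a solution, because $F(x^*)=(0,0,1)$ and $y\ge y^*$ on $X$.

Every solution survives all the cuts. It therefore has height $y^*$, and by Lemma 11 its planar part lies in $[A^*,B^*]$. At any such point $x\ne x^*$,
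$$F(x)^T(x-x^*)=\psi(u)(u-u^*)>0.$$
This proves (iii).

All accepted centers are higher than $y^*$, so none is a solution. The algorithm thus follows the constructed run forever. In each round it meets a feasible center with $u>4/5$, at which
$$g(x)\ge F(x)^T(x-x^*)=(u-u^*)+(y-y^*)>1/5.$$
This proves (iv). □

## 6. Final remarks

The example does not conflict with the termination results of [4], since with a positive tolerance the method stops at its first acceptable center. It shows that continuing the run can undo this accuracy infinitely often. By Theorem 8, this cannot happen with a finite linear description of $X$. The proof of that theorem does not use the choice of a most violated inequality, so any violated inequality may be selected.

The mapping in Theorem 12 is the gradient of a convex function. The failure therefore occurs already in convex semi-infinite programming.

The flat part of the boundary in the example is unavoidable when $F$ is continuous, pseudomonotone plus and has no zeros. Indeed, let $x^*$ be the solution given by Proposition 4. Passing to the limit in the optimality cuts shows that every cluster point $x$ of the feasible centers satisfies $F(x^*)^T(x-x^*)=0$. If $X$ is strictly convex and $F(x^*)\ne0$, this forces $x=x^*$.

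Theorem 8 gives no rate, and makes no assertion about infeasible or approximate centers. We also do not know whether the failure in Theorem 12 can occur in the plane, or with a strongly monotone mapping.
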